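# The Optimal Cost of Pattern Search Polling with Wrong Derivative Signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Abramson, Audet and Dennis showed that the signs of the partial derivatives suffice to prune the POLL step of a pattern search to one function evaluation. We determine how much of this saving survives when up to $t$ of the $n$ signs are wrong, in unknown positions. We treat unconstrained problems and deterministic poll sets chosen from the reported signs. For $n\ge 2t+1$, exactly $2t+1$ directions are needed to guarantee a descent direction. Our main result concerns the standard cost of a poll set, its cardinality divided by its squared cosine measure, here taken over the gradients compatible with the report. For all $n\ge4$ and $1\le t\le n$, the optimal cost is, up to absolute constants,
$$\frac{n\,t\,\log n}{\log t+\log\log n}.$$
The lower bound allows arbitrary real directions, and directions in $\{-1,0,1\}^n$ attain it. We also find the optimal order when $s$ signs are missing and none is wrong.

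**Key words:** Pattern search, inexact derivatives, cosine measure, worst case complexity, expanders.

## 1 Introduction

We study the POLL step of Generalized Pattern Search (GPS) algorithms [16, 2] for the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),$$
when the signs of the partial derivatives of $f$ are supplied by a source that can make mistakes.

Without derivatives, the poll directions must positively span $\mathbb R^n$, so at least $n+1$ are required. Abramson, Audet and Dennis [1] observed that known ascent directions need not be evaluated. Working in $\mathbb D=\{-1,0,1\}^n$, they pruned the poll to one direction using only the signs of the gradient, and to $s+1$ directions when $s$ partial derivatives are unavailable and the others are nonzero. Their Theorem 4.10 tolerates errors in the small components of the gradient. However, it requires a known set of correct signs that includes those of the largest components. One undetected error can turn the remaining direction into an ascent direction. We ask how far pruning can go when no individual sign can be trusted.

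Cardinality alone is a poor measure of a poll set $P$, since a small set may be almost orthogonal to the gradient. The evaluation bounds for direct search with sufficient decrease [17, 14] are proportional to $|P|/\kappa^2$, where $\kappa$ is the cosine measure [13]. We call this ratio the *cost*. Dodangeh, Vicente and Zhang [6] proved that its optimal order is $n^2$ in the absence of derivative information. With correct signs, the single direction of [1] has cost $n$.

Let $\mu(n,s,t)$ be the optimal cost when $s$ signs are missing and at most $t$ of the others are wrong (Definition 2.1). Our main result covers the whole range between these two cases.

**Theorem 1.1** *For $n\ge4$ and $1\le t\le n$,*
$$\mu(n,0,t)=\Theta\!\left(\frac{n\,t\log n}{\log(t\log n)}\right).$$
*The upper bound is attained by a subset of $\mathbb D$.*

Thus one possible error raises the optimal cost from order $n$ to order $n\log n/\log\log n$. When $t\ge n^\alpha$ for a fixed $\alpha>0$, the order is $nt$. The signs give an asymptotic saving over derivative-free polling exactly when $t=o(n)$.

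The closest work outside direct search concerns the recovery of nonnegative sparse vectors. There one needs matrices whose nonzero null vectors have more than $t$ negative entries [7, 12]. Our count of directions in Section 3 adapts the classical moment curve construction used in [7]. For the cost, the stability estimates for dense random matrices [9, 15] lead to $O(t\log(2n/t))$ directions with $\kappa$ of order $n^{-1/2}$, and hence to the bound $O(nt\log(2n/t))$. Theorem 1.1 improves this by a factor of order $\log(t\log n)$ when $t\le n^{1-\alpha}$, and shows that no further improvement is possible. The construction uses the $\ell_1$ inequality for expanders of Berinde et al. [4] at many scales, which gives the Euclidean estimate that the cosine measure requires.

Section 2 defines reliable poll sets and relates them to the pruning operation of [1]. Section 3 finds their least cardinality. Sections 4 and 5 prove the two halves of Theorem 1.1, and Section 5 also treats missing signs. Section 6 gives the consequences for convergence and evaluation counts, and Section 7 discusses limitations.

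**Notation.** We write $N=\{1,\dots,n\}$, $e_i$ for a coordinate vector and $\mathbf 1_C$ for the indicator vector of $C\subseteq N$. For $v\in\mathbb R^n$, $v_C$ is its restriction to $C$ and $v(C)=\sum_{i\in C}v_i$. The norm $\|\cdot\|$ is Euclidean. Logarithms are to base 2, and the constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Reliable poll sets

At an iterate $x$, the algorithm receives a *report* $\sigma\in\{-1,0,1\}^n$ on the signs of $v=-\nabla f(x)$. Sign $i$ is *missing* if $\sigma_i=0$, and *wrong* if $\sigma_iv_i<0$. The vectors for which at most $t$ signs are wrong form the closed cone
$$U(\sigma,t)=\{v\in\mathbb R^n:\ |\{i:\sigma_iv_i<0\}|\le t\}.$$

**Definition 2.1** *For a finite nonempty set $P\subset\mathbb R^n\setminus\{0\}$, let*
$$\kappa(P)=\min_{v\in U(\sigma,t),\ \|v\|=1}\ \max_{d\in P}\frac{d^Tv}{\|d\|}.$$
*The set $P$ is* reliable *if $\kappa(P)>0$. Its* cost *is then $\mu(P)=|P|/\kappa(P)^2$. When $\sigma$ has $s$ zero entries, $\mu(n,s,t)$ is the infimum of the costs of reliable sets.*

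Permuting and reflecting coordinates preserves cardinalities, costs and the set $\mathbb D$. We therefore put $p=n-s$ and assume, until Section 6, that $\sigma=\mathbf 1_{\{1,\dots,p\}}$. Then $U=U(\sigma,t)$ consists of the vectors with at most $t$ negative entries among the first $p$.

The pruned sets of [1] become positive spanning sets when the ascent directions
$$\mathbb A(v)=\{d\in\mathbb D:v^Td<0\}$$
are restored. Reliability is the same requirement, imposed for every placement of the errors.

**Proposition 2.2** *The set $P$ is reliable if and only if $P\cup\mathbb A(v)$ positively spans $\mathbb R^n$ for every $v$ such that all but at most $t$ of $v_1,\dots,v_p$ are positive.*

**Proof.** A finite set fails to span positively exactly when some $w\ne0$ has a nonpositive inner product with all its members [5].

Suppose such a $w$ exists for $P\cup\mathbb A(v)$. If $v_i>0$, then $-e_i\in\mathbb A(v)$, so $w_i\ge0$. Hence $w\in U$, and $P$ is not reliable.

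Conversely, let $0\ne w\in U$ satisfy $d^Tw\le0$ for all $d\in P$. For small $\eta>0$, the vector $v=w+\eta\sigma$ has the stated sign property. Since $\mathbb D$ is finite, every $d\in\mathbb A(v)$ satisfies $d^Tw\le0$. Thus $P\cup\mathbb A(v)$ does not span positively. ∎

We will bound $\kappa$ from below by the following consequence of homogeneity:
$$\text{if }\ \|v\|^2\le\Gamma\ \text{ whenever } v\in U \text{ and } d^Tv\le\|d\| \text{ for all } d\in P,\ \text{ then }\ \kappa(P)\ge\Gamma^{-1/2}. \tag{1}$$

## 3 Pruning to the fewest directions

As in coding theory, an error costs twice as much as an erasure.

**Theorem 3.1** *If $n-s\ge2t+1$, the least cardinality of a reliable set is $2t+s+1$. It is attained by integer directions.*

**Proof.** Suppose $|P|\le2t+s$. Some $v\ne0$ supported on $\{1,\dots,2t+1\}\cup\{p+1,\dots,n\}$ is orthogonal to $P$. One of $v,-v$ belongs to $U$, so $P$ is not reliable.

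For the construction, put $w_j=\sum_{i\le p}(-i)^je_i$ and
$$P=\Big\{w_0-\sum_{i>p}e_i,\ w_1,\dots,w_{2t}\Big\}\cup\{e_i:i>p\}.$$
Let $v\in U$ satisfy $d^Tv\le0$ for all $d\in P$. Choose $S\subseteq\{1,\dots,p\}$ of size $t$ containing every $i\le p$ with $v_i<0$. Write
$$q(z)=\prod_{i\in S}(i-z)^2=\sum_{j=0}^{2t}c_j(-z)^j.$$
All $c_j$ are positive. Hence $u=\sum_{i\le p}q(i)e_i$ is a combination of all members of $P$ with positive coefficients.

Since $u^Tv=\sum_{i\le p}q(i)v_i\ge0$, it follows that $d^Tv=0$ for every $d\in P$, and that $u^Tv=0$. Thus $v$ vanishes outside $S$. The equations $w_j^Tv=0$ for $j<t$ form a nonsingular Vandermonde system on $S$, so $v=0$. ∎

For $t=0$, this is the pruned set of [1, Section 4.3].

**Example 3.2** *If $n\ge3$, no sign is missing and at most one is wrong, then the three directions*
$$(1,1,\dots,1),\qquad -(1,2,\dots,n),\qquad (1,4,\dots,n^2)$$
*are reliable.*

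## 4 Lower bounds on the cost of polling

In this section $P$ is reliable, $m=|P|$ and $\kappa=\kappa(P)$. We normalize each direction to unit length. Three different families of gradients give three bounds. The first uses no wrong signs, and shows that large poll sets are expensive.

**Lemma 4.1** *For every $t\ge0$, $\mu(P)\ge p\sqrt m/131$.*

**Proof.** If $m>p^2$, this follows from $\kappa\le1$. Assume $m\le p^2$.

Let $I$ be the set of $i\le p$ such that $|d_i|\le2\sqrt{m/p}$ for all $d\in P$. Since $\sum_d\|d\|^2=m$, we have $|I|\ge3p/4$. Let $\xi_i$, $i\in I$, be independent Bernoulli variables of mean $\rho=\sqrt m/p$, and set
$$v=\sqrt{p/m}\,\sum_{i\in I}\xi_ie_i\in U.$$

Fix $d\in P$ and put $z_i=\sqrt{p/m}\,|d_i|\in[0,2]$ for $i\in I$. Then
$$\rho\sum z_i\le1,\qquad \rho\sum z_i^2\le m^{-1/2}.$$
Choose $\lambda>0$ with $e^{2\lambda}=4\sqrt m$. The function $(e^y-1-y)/y^2$ increases for $y>0$, so $e^{\lambda z}-1\le\lambda z+z^2e^{2\lambda}/4$ on $[0,2]$. Therefore
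$$\mathbb E\,e^{\lambda d^Tv}\le\exp\Big(\rho\sum(e^{\lambda z_i}-1)\Big)\le e^{\lambda+1}.$$
The probability that $d^Tv>7$ for some $d\in P$ is thus at most $me^{1-6\lambda}\le e/64$.

The variable $Y=\sum\xi_i$ has mean $\nu\ge\frac34\sqrt m$ and second moment at most $\nu^2+\nu$. By the Paley–Zygmund inequality,
$$\Pr(Y\ge\nu/2)\ge\frac{\nu}{4(\nu+1)}\ge\frac3{28}>\frac e{64}.$$
Some outcome therefore has both $\max_d d^Tv\le7$ and $\|v\|^2\ge3p/(8\sqrt m)$. It gives $\kappa^2\le131\sqrt m/p$. ∎

The second bound concentrates the gradient on coordinates where the report is useless. We use the following theorem of Ball and Prodromou [3]. If finitely many vectors $u_j$ satisfy $\sum_ju_ju_j^T=\mathrm{Id}$ and $Q$ is positive semidefinite, then some $y$ satisfies $|u_j^Ty|\le1$ for all $j$ and $y^TQy\ge\operatorname{tr}Q$.

**Lemma 4.2** *We have $\mu(P)\ge s^2$. If $s=0$ and $1\le t\le n$, then $\mu(P)\ge nt/2$.*

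**Proof.** Let $I\subseteq N$ be nonempty and contain at most $t$ indices from $\{1,\dots,p\}$. Every vector supported on $I$ lies in $U$, so $A=\sum_dd_Id_I^T$ is positive definite.

Apply the cited theorem to the vectors $A^{-1/2}d_I$ with $Q=A^{-1}$, and put $v=A^{-1/2}y$. Then $|d_I^Tv|\le1$ for all $d$, and hence
$$\kappa^{-2}\ge\|v\|^2\ge\operatorname{tr}A^{-1}\ge\frac{|I|^2}{\operatorname{tr}A}.$$
Thus $\sum_d\|d_I\|^2\ge\kappa^2|I|^2$.

Taking $I=\{p+1,\dots,n\}$ proves the first claim when $s>0$. For the second, sum over $\lfloor n/t\rfloor$ disjoint sets of size $t$ to obtain $m\ge\kappa^2\lfloor n/t\rfloor t^2\ge\kappa^2nt/2$. ∎

The third bound uses wrong signs to cancel correct ones. It is an approximate version of the counting argument of Erdős and Rényi [8] for coin weighing.

**Lemma 4.3** *Let $s=0$, $t\ge1$ and $g=\lfloor n/t\rfloor>256$. Then*
$$\mu(P)\ge\frac{nt\log g}{128\log(2m+1)}.$$

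**Proof.** Put $k=\lfloor t\log g/(4\log(2m+1))\rfloor$. It suffices to prove $\mu(P)\ge n(k+1)/32$. Lemma 4.2 gives this if $k=0$, so assume $k\ge1$.

Let $a_1,\dots,a_n\in\mathbb R^m$ be the columns of the matrix whose rows are the directions. Fix $t$ disjoint groups of $g$ indices. A *selection* consists of one index from each group, and its *sum* is the sum of the corresponding columns.

For a uniformly random selection, independence between the groups shows that the sum $Z$ satisfies
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac1g\sum_i\|a_i\|^2=\frac mg.$$
At least $g^t/2$ selections therefore have $\|Z-\mathbb EZ\|^2\le2m/g$.

For each of these, round the coordinates of $(Z-\mathbb EZ)/\delta$ toward zero, where $\delta=\sqrt{2m/(gk)}$. The resulting integer vector $z$ satisfies $\|z\|_1\le\|z\|^2\le k$. It is a sum of $k$ vectors, each zero or a signed coordinate vector. So there are at most $(2m+1)^k\le g^{t/4}$ possibilities for $z$.

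Consequently at least $g^{3t/4}/2>2^tg^{t/2}$ selections have the same rounding. At most $2^tg^{t/2}$ selections differ from a given one in $t/2$ groups or fewer. Hence two selections with the same rounding differ in more than $t/2$ groups.

Let $v$ be the difference of their indicator vectors. Then $v\in U$, $\|v\|^2\ge t$, and $|d^Tv|\le2\delta$ for every $d\in P$. It follows that $\kappa^2\le8m/(gkt)$, and
$$\mu(P)\ge\frac{gtk}8\ge\frac{nk}{16}\ge\frac{n(k+1)}{32}.\qquad∎$$

**Proof of the lower bound in Theorem 1.1.** Write
$$\Phi=\frac{t\log n}{\log(t\log n)}.$$
If $t>\sqrt n$ or $n\le2^{18}$, then $\Phi\le18t$, and Lemma 4.2 suffices. If $m\ge(t\log n)^2$, Lemma 4.1 gives $\mu(P)\ge n\Phi/131$.

In the remaining case, $g\ge\lfloor\sqrt n\rfloor>256$, $\log g\ge\frac13\log n$ and $\log(2m+1)\le3\log(t\log n)$. Lemma 4.3 gives $\mu(P)\ge n\Phi/1152$. ∎

## 5 Using unreliable signs to prune well

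All directions in this section have the form $\pm\mathbf 1_C$, so they belong to $\mathbb D$. In the original coordinates, they move a subset of the variables along, or against, the reported signs. For the pair $\pm\mathbf 1_C$, the hypothesis in (1) reads
$$|v(C)|\le\sqrt{|C|}.$$

A large entry of $v$ can satisfy these inequalities if other entries cancel it in every set that contains it. We prevent this by placing each index in many nearly disjoint sets. Larger entries call for more sets, but the sets may then be larger too. The total number of directions turns out to be a convergent geometric sum over the scales.

### 5.1 Expanding partitions

**Definition 5.1** *A list $\mathcal H$ of $L$ partitions of $N$ is a* $(k,\epsilon)$-expander *if every $X\subseteq N$ with $|X|\le k$ meets at least $(1-\epsilon)L|X|$ cells, counted over all $L$ partitions.*

Refining the partitions preserves this property. Let $C_j(i)$ be the cell of the $j$th partition that contains $i$, and put
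$$\beta(\mathcal H,v)=\max_{i\in N}\frac1L\sum_{j=1}^L|v(C_j(i))|.$$
The next two lemmas are standard (see [4] and [9, Chapter 13]). We prove the versions that we need.

**Lemma 5.2** *Let $K>1$ and $0<\epsilon<1$. If the positive integers $b,k,L$ satisfy $b\ge eKk/\epsilon$ and $\epsilon L\log K\ge\log(2n)$, there is a $(k,\epsilon)$-expander of $L$ partitions with at most $b$ cells each.*

**Proof.** In each partition, give the indices independent uniform labels from $\{1,\dots,b\}$. Fix a set of size $x$, $1\le x\le k$, and reveal its $Lx$ labels one at a time. Each repeats an earlier label of the same partition with conditional probability at most $k/b$. The probability of at least $y=\lceil\epsilon Lx\rceil$ repetitions is at most
$$\binom{Lx}{y}\Big(\frac kb\Big)^y\le\Big(\frac{ek}{\epsilon b}\Big)^y\le K^{-\epsilon Lx}\le(2n)^{-x}.$$
The sum over all such sets is less than 1. ∎

**Lemma 5.3** *Let $\mathcal H$ be a $(2k,\epsilon)$-expander, where $k\le n$. Let $M$ be the sum of the $k$ largest numbers $|v_i|$. Then*
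$$(1-2\epsilon)M\le k\,\beta(\mathcal H,v)+2\epsilon\|v\|_1.$$

**Proof.** Order the indices by decreasing $|v_i|$, and cut them into consecutive blocks $X_0,X_1,\dots$ of size $k$, the last possibly smaller. Give the pair $(i,j)$ the weight $|v_i|$.

For $i\in X_0$, call $(i,j)$ *leading* if $i$ is the first index of $C_j(i)$, and a *repeat* otherwise. By expansion, the first $x\le k$ indices account for at most $\epsilon Lx$ repeats. Since the weights decrease, summation by parts bounds the total weight of the repeats by $\epsilon LM$. The leading pairs therefore have weight at least $(1-\epsilon)LM$.

For $h\ge1$, expansion of $X_0\cup X_h$ shows that there are at most $2\epsilon Lk$ pairs $(i,j)$ with $i\in X_h$ and $C_j(i)\cap X_0\ne\emptyset$. Each has weight at most $\|v_{X_{h-1}}\|_1/k$. Their total weight over all $h$ is at most $2\epsilon L\|v\|_1$.

Now sum the inequality
$$|v(C_j(i))|\ge|v_i|-\sum_{i'\in C_j(i)\setminus\{i\}}|v_{i'}|$$
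over the leading pairs. The left side totals at most $Lk\,\beta(\mathcal H,v)$. The right side totals at least $(1-2\epsilon)LM-2\epsilon L\|v\|_1$. ∎

For $t\ge1$, put $R=\lceil\log_6t\rceil$, and for $0\le r\le R$ define
$$k_r=\lceil t/6^r\rceil,\qquad \epsilon_r=3^{-r}/8.$$
Then
$$k_0=t,\qquad k_R=1,\qquad t/6^r\le k_r\le7t/6^r,\qquad 2^R\le2\sqrt t. \tag{2}$$
A *ladder* is a sequence $\mathcal H_0,\dots,\mathcal H_R$ in which $\mathcal H_r$ is a $(2k_r,\epsilon_r)$-expander.

**Lemma 5.4** *Let $B\ge\max\{2,t^2\}$, and let $\ell\ge32\log(2n)/\log B$ be an integer. There is a ladder in which $\mathcal H_r$ consists of $3^r\ell$ partitions with $O(B/4^r)$ cells each.*

**Proof.** Apply Lemma 5.2 with $k=2k_r$, $\epsilon=\epsilon_r$, $K=B^{1/4}$ and $L=3^r\ell$. The condition on $L$ holds by the choice of $\ell$. By (2),
$$\frac{2eKk_r}{\epsilon_r}\le112e\,B^{1/4}\,\frac{t2^r}{4^r}\le224e\,\frac B{4^r}.$$
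Also $B/4^r\ge1/4$, so rounding up to an integer changes only the constant. ∎

The following estimate is the main step of the construction.

**Proposition 5.5** *Let $v$ have at most $t$ negative entries, where $1\le t\le n$. Suppose that, for some ladder and some $a>0$,*
$$v(N)\le ta\qquad\text{and}\qquad\beta(\mathcal H_r,v)\le2^ra\quad(0\le r\le R).$$
*Then $\|v\|_1\le11ta$ and $\|v\|^2\le2255\,ta^2$.*

**Proof.** Let $v_1^*\ge\dots\ge v_n^*$ be the absolute values of the entries, and put $M_r=\sum_{i\le k_r}v_i^*$. Since at most $t$ entries are negative,
$$\|v\|_1\le v(N)+2M_0\le ta+2M_0.$$
Lemma 5.3 for $r=0$ gives $\frac34M_0\le ta+\frac14\|v\|_1$. Together these yield $M_0\le5ta$ and $\|v\|_1\le11ta$.

For general $r$, the same lemma and the inequality $t3^{-r}\le k_r2^r$ give
$$\tfrac34M_r\le k_r2^ra+\tfrac{11}4\,3^{-r}ta\le\tfrac{15}4\,k_r2^ra.$$
Hence $v^*_{k_r}\le5\cdot2^ra$.

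Split $\sum(v_i^*)^2$ into the rank $i=1$, the ranges $k_{r+1}<i\le k_r$, and the ranks $i>t$. Using (2),
$$\|v\|^2\le25\cdot4^Ra^2+\sum_{r<R}\frac{7t}{6^r}\cdot25\cdot4^{r+1}a^2+5a\|v\|_1\le(100+2100+55)\,ta^2.\qquad∎$$

### 5.2 Pruning with wrong signs

We will use the fact that cutting the cells of a partition into pieces of at most $h$ elements requires at most $n/h$ additional cells.

**Proof of the upper bound in Theorem 1.1.** We construct $P$ with $\mu(P)=O(n\Phi)$. In each case, $v$ denotes a vector with at most $t$ negative entries that satisfies $d^Tv\le\|d\|$ for all $d\in P$. We bound $\|v\|^2$ and apply (1).

*Case 1: $t\ge\sqrt n$.* Take $P=\{\pm e_i:i\in N\}\cup\{\mathbf 1_N\}$. Then $|v_i|\le1$, so
$$\|v\|^2\le\|v\|_1\le\sqrt n+2t.$$
Thus $\mu(P)\le9nt\le18n\Phi$. The displayed estimate holds for every $t$, so this set also handles all $n$ below any fixed constant. From now on, assume that $n$ is sufficiently large.

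*Case 2: $(\log n)^{1/6}\le t<\sqrt n$.* Take the ladder of Lemma 5.4 with $B=t^2$ and $\ell=\lceil32\log(2n)/\log B\rceil$. Cut the cells of $\mathcal H_r$ into pieces of at most $\lceil4^rn/t^2\rceil\le2\cdot4^rn/t^2$ elements. Each partition still has $O(t^2/4^r)$ cells.

Let $P$ consist of $\mathbf 1_N$ and of $\pm\mathbf 1_C$ for all these cells. Then
$$|P|=O\Big(\sum_r3^r\ell\,t^2/4^r\Big)=O(\ell t^2).$$
Proposition 5.5 applies with $a=\sqrt{2n}/t$ and gives $\|v\|^2=O(n/t)$. Hence $\mu(P)=O(nt\ell)=O(nt\log n/\log t)$. This is $O(n\Phi)$, because $\log(t\log n)\le7\log t$.

*Case 3: $t<(\log n)^{1/6}$.* Here we must gain a factor $\log\log n$, even if $t=1$. We use more cells per partition, and arrange that the ladder has to control only a small part of $v$.

Choose a prime $q$ with $(\log n)^{1/3}\le q\le2(\log n)^{1/3}$. Let $\ell$ be the least multiple of $q$ that is at least $32\log(2n)/\log q$. For large $n$,
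$$\ell=\Theta\Big(\frac{\log n}{\log\log n}\Big),\qquad \max\{t^2,44t\}\le q\le\sqrt\ell,\qquad \ell q^2\le n.$$
The construction uses affine functions over $\mathbb F_q$, as in the superimposed codes of Kautz and Singleton [11].

**Poll set for few wrong signs**

- Partition $N$ into $q^2$ *clusters* of at most $2n/q^2$ elements. Label them by the $q^2$ affine functions from $\mathbb F_q$ to $\mathbb F_q$.
- Take the ladder of Lemma 5.4 with $B=q$. Refine the $j$th partition of each $\mathcal H_r$ according to the value of the cluster label at $j\bmod q$.
- Cut the resulting cells of $\mathcal H_r$ into pieces of at most $\lceil4^rn/q^2\rceil$ elements.
- Separately, divide each cluster into at most $\ell$ *small cells* of at most $4n/(\ell q^2)$ elements.
- Let $P$ consist of $\mathbf 1_N$ and of $\pm\mathbf 1_C$ for every cluster, ladder cell and small cell $C$.

Each partition of $\mathcal H_r$ has $O(q^2/4^r)$ cells, so $|P|=O(\ell q^2)$. Distinct affine functions agree in at most one point, and $q$ divides $3^r\ell$. Therefore two indices from different clusters share a cell in at most a fraction $1/q$ of the partitions of $\mathcal H_r$.

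Put $a=\sqrt{2n}/q$. The constraints on $v$ give $\beta(\mathcal H_r,v)\le2^ra$, and every cluster sum is at most $a$. Let $Z$ be the union of the clusters that contain a negative entry. Let $w$ agree with $v$ on $Z$ and vanish elsewhere. There are at most $t$ such clusters, so $w(N)\le ta$.

If $i\in Z$, then $w(C_j(i))$ and $v(C_j(i))$ differ only by entries from clusters other than that of $i$. If $i\notin Z$, then $w(C_j(i))$ involves only such entries. Averaging over $j$ gives, in both cases,
$$\beta(\mathcal H_r,w)\le2^ra+\|v\|_1/q\le2^ra',\qquad\text{where } a'=a+\|v\|_1/q.$$
Proposition 5.5 thus applies to $w$ with $a'$ in place of $a$. All negative entries of $v$ lie in $Z$, so
$$\|v\|_1\le v(N)+2\|w\|_1\le qa+22ta'.$$
Since $q\ge44t$, this gives $a'\le2a+a'/2$. Consequently
$$a'\le4a,\qquad \|v\|_1\le3qa,\qquad \|w\|^2=O(ta^2).$$

Outside $Z$, every small cell contains only nonnegative entries. Each of those entries is therefore at most $\sqrt{4n/(\ell q^2)}=a\sqrt{2/\ell}$. As $q\le\sqrt\ell$,
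$$\|v-w\|^2\le a\sqrt{2/\ell}\cdot3qa\le5a^2.$$
Altogether $\|v\|^2=O(tn/q^2)$, and $\mu(P)=O(nt\ell)$. This is $O(n\Phi)$, because $\log(t\log n)\le2\log\log n$. ∎

### 5.3 Pruning with missing signs

The same lower bounds give the optimal cost for the sign information used in [1, Section 4.3].

**Theorem 5.6** *For $0\le s\le n$,*
$$\mu(n,s,0)=\Theta\big((n-s)\sqrt{s+1}+s^2\big).$$
*The upper bound is attained by a subset of $\mathbb D$.*

**Proof.** If $p=0$, use Lemma 4.2 and the set $\{\pm e_i\}$, whose cost is $2n^2$. Let $p\ge1$. Theorem 3.1 gives $|P|\ge s+1$, so Lemmas 4.1 and 4.2 give the lower bound.

For the upper bound, divide $\{1,\dots,p\}$ into $b=\min\{p,s+1\}$ cells of at most $2p/b$ elements. Let $P$ consist of their indicators, the vector $\mathbf 1_{\{1,\dots,p\}}$, and $\pm e_i$ for $i>p$. Then $|P|\le3s+2$.

For $v$ as in (1), the first $p$ entries lie in $[0,\sqrt{2p/b}]$ and have sum at most $\sqrt p$. Hence
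$$\|v\|^2\le p\sqrt{2/b}+s.$$
If $b=s+1$, this gives the claim. Otherwise $b=p\le s$, and the cost is $O(s^2)$. ∎

For $s<n$, the $s+1$ directions of [1] have $\kappa\le n^{-1/2}$, as $v=e_1$ shows. Their cost is therefore at least $n(s+1)$. For $s\le n^{2/3}$, a poll set at most three times as large lowers the cost by a factor $\Omega(\sqrt{s+1})$.

## 6 Convergence results

We first check that reliable sets preserve the unconstrained stationarity theorem of [1]. For each report $\sigma$, fix a reliable set $P(\sigma)$ of integer directions. Run GPS with the mesh generated by these directions and the vectors $\pm e_i$, polling along $P(\sigma_k)$ at iteration $k$.

A *refining subsequence* consists of unsuccessful iterations whose mesh sizes $\Delta_k$ tend to zero. A convergent one exists whenever the iterates are bounded, by the mesh argument of [16, 2].

**Theorem 6.1** *Suppose that $\nabla f(x_k)$ exists and $\sigma_k$ has at most $t$ wrong signs for every $k$. If $f$ is strictly differentiable at the limit $\hat x$ of a refining subsequence, then $\nabla f(\hat x)=0$.*

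**Proof.** Pass to a subsequence on which $\sigma_k=\sigma$ is constant. For $d\in P(\sigma)$, failure of the poll gives $f(x_k+\Delta_kd)\ge f(x_k)$. Strict differentiability yields $\nabla f(\hat x)^Td\ge0$.

Strict differentiability also implies $\nabla f(x_k)\to\nabla f(\hat x)$ along the subsequence. The cone $U(\sigma,t)$ is closed, so it contains $-\nabla f(\hat x)$. Reliability forces this vector to be zero. ∎

Reliability cannot be dropped. Suppose $0\ne w\in U(\sigma,t)$ satisfies $d^Tw\le0$ for all $d\in P(\sigma)$. With an empty SEARCH and the constant report $\sigma$, the algorithm never leaves the nonstationary point $0$ of $f(x)=-w^Tx+\|x\|^2/2$.

To interpret the cost, consider direct search with sufficient decrease in the simplified form of [14], with complete polling. Fix a reliable set $P$ for given $s$ and $t$, and carry it to each report by permuting and reflecting coordinates. Start with $\Delta_0=1$. At iteration $k$, evaluate all the points $x_k+\Delta_kd/\|d\|$. If the best one decreases $f$ by more than $\Delta_k^2$, move to it and keep the step size. Otherwise halve the step size. The upper bound below follows the usual argument [17, 14].

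**Proposition 6.2** *Let $0<\varepsilon\le1/2$. Consider all functions with 1-Lipschitz gradient and $f(x_0)-\inf f\le1$, and all reports with $s$ missing and at most $t$ wrong signs. The worst case number of poll evaluations before $\|\nabla f(x_k)\|\le\varepsilon$ lies between $\mu(P)/(8\varepsilon^2)$ and $12\mu(P)/\varepsilon^2$.*

**Proof.** Write $\kappa=\kappa(P)$. At an unsuccessful iteration,
$$\kappa\Delta_k\|\nabla f(x_k)\|-\Delta_k^2/2\le\Delta_k^2.$$
While the gradient norm exceeds $\varepsilon$, the step size therefore stays at least $\kappa\varepsilon/3$. There are at most $9/(\kappa\varepsilon)^2$ successful iterations and at most $\log(3/(\kappa\varepsilon))\le3/(\kappa\varepsilon)^2$ unsuccessful ones. Each uses $|P|$ evaluations.

For the lower bound, let the unit vector $v$ attain the minimum in Definition 2.1. Take $x_0=0$ and $f(x)=\varphi(v^Tx)$, where
$$\varphi'(z)=\min\big\{0,\ -2\varepsilon+\max\{0,\ z-1/(4\varepsilon)\}\big\}.$$
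The gradient is 1-Lipschitz, $f(0)-\inf f=\frac12+2\varepsilon^2\le1$, and the constant report $\sigma$ is admissible.

A poll step increases $v^Tx$ by at most $\kappa\Delta_k$, so it decreases $f$ by at most $2\varepsilon\kappa\Delta_k$. Success thus requires $\Delta_k<2\varepsilon\kappa$, and each iteration increases $v^Tx$ by less than $2\varepsilon\kappa^2$. The gradient norm equals $2\varepsilon$ until $v^Tx$ exceeds $1/(4\varepsilon)$. This takes at least $1/(8\varepsilon^2\kappa^2)$ iterations. ∎

Combining this with Theorem 1.1 gives the following.

**Corollary 6.3** *In the setting of Proposition 6.2, let $s=0$, $n\ge4$ and $1\le t\le n$. The best worst case evaluation count over all choices of $P$ is*
$$\Theta\!\left(\frac{nt\log n}{\log(t\log n)}\,\varepsilon^{-2}\right).$$

## 7 Discussion

The pruning idea of [1] survives errors in unknown positions. Each possible error adds two directions to the smallest reliable poll set, as long as $n-s\ge2t+1$. When all signs are reported, the set $\mathbb D$ proposed in [1] contains poll sets of optimal order of cost for every $t$, so arbitrary real directions can gain only a constant factor.

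The lower bounds concern poll sets that are determined by the signs and must work for every compatible gradient. They do not cover random polls that may fail at individual iterations [10], or methods that build new directions from function values. Our upper bounds use a probabilistic existence argument and have large constants, and we make no claim about their numerical performance. The optimal cost when wrong and missing signs occur together remains open, as does the linearly constrained case.
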